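\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\begin{document}

\title{Structural Equations for Networks of Continuous-Time Processes:\\ A Directed Information Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal graph of a network of stochastic processes can be defined by structural equations, by a factorization of the joint law, or by directed information. In discrete time the three definitions agree. In continuous time they have been compared within particular models, such as Hawkes processes and diffusions. This paper treats an arbitrary law on path space that has a density with respect to a product measure. We show that the law is generated exactly by well-posed nonanticipative structural equations with independent noises if and only if its components become conditionally independent over short time windows. This condition is automatic for Poisson, Brownian and many other reference measures. If the density is positive, there is a unique minimal graph on which such equations exist, and all of them predict the same effects for non-explosive randomized interventions. If the relative entropy is also finite, the minimal graph is the directed information graph (DIG). Furthermore, we prove a conservation law, a quantitative global Markov property, and the convergence of directed information computed from sampled time series.
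\end{abstract}

\section{Introduction}

Neurons, prices and news sites influence one another in continuous time, and these influences are usually summarized by a directed graph. There are three standard ways to say what the graph means. In the structural view, each process is a function of the past of its parents and of a private noise. In the probabilistic view, the joint law is a product with one causal factor per process. In Granger's view, an arrow means that one process helps to predict another, as measured by directed information. In discrete time the three views give the same graph, provided that the law is positive and the present values are independent given the past \cite{qkc}. The structural equations are obtained by sampling one step after another.

Etesami, Kiyavash, Zhang and Singhal \cite{ekzs} took this program to continuous time. They identified the directed information graph (DIG) of a linear Hawkes process with the support of its excitation matrix; see also \cite{edd}. They explained continuous-time generative models by an example, set the general definition aside, and relied on the discrete-time equivalence. This leaves a basic question. Which continuous-time laws have a generative model at all, and is the minimal one always described by the DIG?

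Most of the existing theory begins with a model. Markov properties are known for point processes with intensities \cite{didelez} and for It\^o diffusions \cite{mmh,kkm}, and local independence has been defined for a class of semimartingales \cite{cgp}. Interventions have been studied for stochastic differential equations \cite{sh,bm} and marked point processes \cite{rsr}. General path spaces are treated in \cite{ying} under assumptions on counterfactual processes. Directed information between two general processes was defined in \cite{wkp}, where any instantaneous dependence is counted in the forward direction. Continuous-time transfer entropy has been computed for Gaussian diffusions and jump processes \cite{newton,spl}, and \cite{ce} gives criteria for it to be a limit of discrete-time values.

Starting from the law alone, one meets two obstacles. First, on a grid of width $h$ each step may be nearly independent across the processes, but there are $T/h$ steps over which the errors can accumulate. Second, a loop with instantaneous feedback has no first step from which to start sampling. Tsirelson's equation has a bounded drift, yet its solution is not a function of the driving noise \cite{tsirelson}. There is even a law equivalent to Wiener measure whose filtration is generated by no Brownian motion \cite{dfst}.

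\subsection{Summary of Results and Organization}

We answer the question for every law that has a density with respect to a product measure. No Markov property, semimartingale structure or Lipschitz condition is assumed.

Our main result, Theorem \ref{t1}, says that structural equations with independent noises exist if and only if the conditional dependence within a window tends to zero with the length of the window. No rate is required. The equations have a unique solution, which is a function of the noises and has exactly the given law. For positive laws, Theorem \ref{t2} gives a canonical factorization, a unique minimal graph, and a formula for interventions. Theorem \ref{t3} identifies the minimal graph with the DIG and shows that all dependence in the network is directed. Theorem \ref{t4} is a global Markov property in this generality. Theorem \ref{t5} shows that the DIG can be recovered from any sufficiently fine discretization.

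The proofs borrow three ideas. Lemma \ref{hybrid} is a form of the cut-and-paste property from communication complexity \cite{bjks}. The coupling in Lemma \ref{glue} is modelled on couplings of finite interactive systems in cryptography \cite{mpr,lm}. Lemma \ref{approx} quantifies the classical fact that independent martingales without common fixed jumps have no covariation; its linear analogue is triangular factorization along a continuous chain \cite{gk}.

Section \ref{sec:def} contains the definitions. Section \ref{sec:eq} states the existence and equivalence theorems, and Section \ref{sec:learn} treats sampled data. Section \ref{sec:ex} gives applications, including Hawkes processes. Section \ref{sec:con} concludes, and the proofs are collected in Section \ref{sec:proofs}.

\section{Preliminary Definitions}\label{sec:def}

Fix $T<\infty$. For $i\in[m]$, the process $X_i$ starts from a deterministic point and has c\`adl\`ag paths on $[0,T]$ in a Polish space. Its path space is $\Omega_i$. We write $X_i^t$ for the path stopped at $t$, which is the constant path when $t\le0$. For $S\subseteq[m]$ let $X_S=(X_i)_{i\in S}$, with path space $\Omega_S$. Let $X=X_{[m]}$, $\cF_t=\sigma(X^t)$ and $-i=[m]\setminus\{i\}$.

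The law of $X$ is $P$, its marginals are $P_i$, and $\E$ is expectation under $P$. Relative entropy is denoted by $D$. The norm $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm for densities. A partition $\pi$ is a finite sequence $0=t_0<t_1<\dots<t_\ell=T$, with mesh $|\pi|$. Graphs are directed graphs on $[m]$ with no loops; cycles are allowed. The parent set of $i$ is $B(i)$, and $G_c$ is the complete graph.

\subsection{Dominated Laws}

The following assumption is in force throughout, except in Example \ref{ex:sing}.

\begin{assumption}\label{a1}
$P$ has a density $Z$ with respect to a product probability measure $Q=Q_1\otimes\dots\otimes Q_m$.
\end{assumption}

It holds with $Q_i=P_i$ whenever the multi-information $D(P\|\bigotimes_iP_i)$ is finite. We identify a density with the law that it defines. We call $P$ \emph{positive} if $Z>0$ $Q$-a.s. This is the positivity assumption of \cite{ekzs}, read with a product reference measure. We call $P$ \emph{regular} if $t\mapsto Z_t:=\E_Q[Z|\cF_t]$ is continuous in $L^1(Q)$.

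Regularity is often automatic. The completed filtration of a L\'evy process satisfies $\cF_{t-}=\cF_t=\cF_{t+}$ at every fixed $t$. Hence every $P\ll Q$ is regular when each $Q_i$ is the law of a L\'evy process, such as a Poisson process or a Brownian motion. Fractional Brownian motions may be included too, since each generates the filtration of a Brownian motion \cite{nvv}.

\subsection{Causal Structure}

\begin{definition}
For $s<t$ let
$$
\kappa(s,t):=\E\,\Big\|P_{X^t|X^s}-\bigotimes_{i}P_{X_i^t|X^s}\Big\|.
$$
The law $P$ is \emph{causal} if $\sup_{t-s\le h}\kappa(s,t)\to0$ as $h\to0$.
\end{definition}

For a discrete-time series, viewed as a step process, this is the usual requirement that the present values be independent given the past. Passing to marginals does not increase total variation. So for every product kernel $K=\bigotimes_iK_i(\cdot|X^s)$,
\begin{equation}\label{kappa}
\kappa(s,t)\le(m+1)\,\E\|P_{X^t|X^s}-K\|.
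\end{equation}
Taking $K=Q_{X^t|X^s}$ gives $\kappa(s,t)\le(m+1)\|Z_t-Z_s\|$. Thus \emph{every regular law is causal}.

Nonanticipative equations with instantaneous feedback may have no solution or many. We therefore build structural equations from maps that react with a delay.

A \emph{rule} for node $i$ with inputs $S\subseteq-i$ and lag $\delta>0$ is a Borel map $f:\Omega_S\times[0,1]\to\Omega_i$ such that, for every $t$, $f(y,u)^t$ depends on $y$ only through $y^{t-\delta}$. The second argument is the noise. Dependence of the node on its own past is implicit in $f$. A system $x_i=f_i(x_{B(i)},u_i)$, $i\in[m]$, of rules with lag $\delta$ has exactly one solution. Indeed, after $r$ iterations of the system the result on $[0,r\delta]$ no longer depends on the initial guess.

\begin{definition}\label{gen}
Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. For each $i$ let $f_i^1,f_i^2,\dots$ be rules whose inputs are the parents of $i$ in a graph $G$. Their lags may tend to zero. Let $F_i(y,u)$ be the eventual value of $f_i^n(y,u)$ if this sequence is eventually constant, and leave it undefined otherwise. These data form a \emph{generative model for $P$ on $G$} if the system
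\begin{equation}\label{sem}
X_i=F_i(X_{B(i)},\xi_i),\qquad i\in[m],
\end{equation}
almost surely has a solution, and the solution has law $P$.
\end{definition}

Let $X^{[n]}$ be the solution for the rules $(f_i^n)_i$. A path solves \eqref{sem} exactly when it equals $X^{[n]}$ for all large $n$. So the solution of \eqref{sem} is unique, is a Borel function of the noises, and is reached after finitely many refinements. Each $F_i$ is strictly nonanticipative: inputs in its domain that agree on $[0,t)$ give outputs that agree on $[0,t]$. We allow $F_i$ to be a partial map because a node may explode under inputs that the network never produces.

\begin{example}
Simulate a Hawkes process with bounded exciting functions by thinning $m$ independent planar Poisson processes. Let $f_i^n$ ignore the events of other nodes that are younger than $1/n$. Only finitely many Poisson points are low enough to matter. Once $1/n$ is smaller than the time gaps between them, every decision agrees with the undelayed one. This is a generative model. In contrast, the Euler scheme of a diffusion is typically never eventually constant, so Definition \ref{gen} asks for much more than a convergent approximation.
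\end{example}

We also need the densities that correspond to rules. Let $w\ge0$ be a function of $(x_i,x_S)$ with $\int w\,dQ_i=1$ a.s., and put $w_t:=\E_Q[w|X_i^t,X_S]$.
\begin{itemize}[itemsep=1pt]
\item $w$ is a \emph{$\pi$-mechanism} for $i$ with inputs $S$ if each $w_{t_k}$ has a version that depends on $x_S$ only through $x_S^{t_{k-1}}$.
\item $w$ is a \emph{lagged mechanism}, with lag $\delta>0$, if each $w_t$ has a version that depends on $x_S$ only through $x_S^{t-\delta}$. It is then a $\pi$-mechanism whenever $|\pi|\le\delta$.
\item A rule $f$ \emph{realizes} $w$ if $f(y,\xi_i)$ has $Q_i$-density $w(\cdot,y)$ for $Q$-almost every $y$.
\end{itemize}
A \emph{$\pi$-model on $G$} is a product $\prod_iw_i$ of $\pi$-mechanisms with inputs $B(i)$. It is the density of a discrete-time generative model in the sense of \cite{qkc}, whose symbols are path segments. A \emph{grid model} is a $\pi$-model for some $\pi$.

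\section{Three Equivalent Notions of Causality in Continuous Time}\label{sec:eq}

\subsection{Existence of Generative Models}

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, $P$ has a generative model on some graph if and only if $P$ is causal. In particular, every regular law has a generative model.
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{p1}. $\square$

\medskip
The theorem applies to networks coupled through Tsirelson's drift. This does not contradict \cite{tsirelson,dfst}. The noise $\xi_i$ is private to node $i$, but it need not be the driving Brownian motion, and it need not be revealed gradually. The next example shows that Assumption \ref{a1} cannot be dropped.

\begin{example}\label{ex:sing}
Let $X_1=X_2$ be one unit-rate Poisson process. Then $\kappa(s,t)=O(t-s)$, so $P$ is causal. Let $R$ be the law of the solution of a system of rules, and take a partition with mesh below their lags. By Lemma \ref{loop}(a), given that neither process has jumped by $t_{k-1}$, the next two segments are independent draws from two fixed laws. They can coincide only at one of countably many atoms. Under $P$ the first jump time has no atoms. Hence $\|P-R\|\ge1-e^{-T}$ for every such $R$, and $P$ has no generative model.
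\end{example}

\subsection{The Minimal Generative Model Graph}

\begin{theorem}\label{t2}
Let $P$ be positive and causal.
\begin{enumerate}
\item There are a.s.\ unique functions $W_1,\dots,W_m>0$ with $Z=\prod_iW_i$ and the following property. Whenever grid models $\prod_iw_i^n$ converge to $Z$ in $L^1(Q)$, each $w_i^n$ converges to $W_i$ in probability.
\item Let $G^*$ contain the arrow $j\to i$, $j\neq i$, unless $W_i$ is a.s.\ equal to a function of $x_{-j}$. Then $P$ has a generative model on $G$ if and only if $G\supseteq G^*$.
\item Take any generative model for $P$ and any $J\subseteq[m]$. For $j\in J$, replace $F_j$ by a rule that realizes a lagged mechanism $v_j$, with arbitrary inputs. Suppose that
$$
Z^{\mathrm{do}}:=\prod_{j\in J}v_j\prod_{i\notin J}W_i
$$
has $Q$-integral one. Then the modified system a.s.\ has a unique solution, and its density is $Z^{\mathrm{do}}$.
\end{enumerate}
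\end{theorem}
\noindent\textbf{Proof:} See Section \ref{p2}. $\square$

\medskip
We call $G^*$ the \emph{minimal generative model graph}. The factor $W_i$ gives a meaning to the causally conditioned law $P_{X_i\|X_{B(i)}}$, which is written in \cite{ekzs} as a formal product over infinitesimal steps. The integral condition in (c) excludes a loss of mass, such as an explosion caused by the intervention. Part (c) shows that the many generative models of one law agree on these interventions.

\subsection{Directed Information Graphs}

For disjoint $A,C\subseteq-i$ define
\begin{equation}\label{di}
I_\pi(A\to i\|C):=\sum_kI\big(X_i^{t_k};X_A^{t_{k-1}}\,\big|\,X_{C\cup\{i\}}^{t_{k-1}}\big),\qquad
I(A\to i\|C):=\lim_\pi I_\pi(A\to i\|C).
\end{equation}
The limit is taken along partitions ordered by refinement, and we omit $C$ when it is empty. The DIG contains $j\to i$ when $I(j\to i\|[m]\setminus\{i,j\})>0$.

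The definition in \cite{ekzs} differs in two ways. It has $X_j^{t_k}$ in place of $X_j^{t_{k-1}}$, which does not change the limit for the causal laws in Theorem \ref{t3} (see Section \ref{p3}). It also takes an infimum over partitions, as \cite{wkp} does for two processes. With causal conditioning the sums are no longer monotone, and the infimum can miss an arrow.

\begin{example}
Let $T=2$, and let $N_1,N_2$ be independent unit-rate Poisson processes. Put $s_j=1$ if $N_j(\log2)=0$ and $s_j=-1$ otherwise. Let $N_3$ have intensity $1+\frac12s_1s_2\mathbf 1\{t>1\}$. By Proposition \ref{prop}(a) below, $1\to3$ belongs to $G^*$. However, $N_1$ and $N_3$ are independent. So the partition with one interval gives the value zero, and the infimum vanishes.
\end{example}

\subsection{Equivalence between the Generative Model Graph and the DIG}

For a graph $G$, the directed information that $G$ leaves out is
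$$
d(G):=\sum_iI\big((-i)\setminus B(i)\to i\,\big\|\,B(i)\big).
$$

\begin{theorem}\label{t3}
Let $D(P\|Q)<\infty$. Then the limits in \eqref{di} exist and are finite. If $P$ is causal, the following hold.
\begin{enumerate}
\item $D\big(P\,\big\|\bigotimes_iP_i\big)=\sum_iI(-i\to i)=\lim_{|\pi|\to0}\sum_iI_\pi(-i\to i)$.
\item For every $G$, the infimum of $D(P\|\rho)$ over grid models $\rho$ on $G$ equals $d(G)$.
\item If $P$ is also positive, then the DIG equals $G^*$, and $d(G^*)=0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{p3}. $\square$

\medskip
For two processes, (a) reads $I(X_1;X_2)=I(1\to2)+I(2\to1)$. Both terms use only the strict past of the source. The conservation laws of \cite{massey,wkp} contain an instantaneous contribution as well, and (a) shows that it vanishes for every regular law of finite relative entropy. Part (b) is the continuous-time form of the approximation formula used in \cite{qpk}.

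The graph also controls directed information among a subset of the processes. Add a loop at every node of $G$. An interior vertex of a walk is a \emph{collider} if both adjacent edges point to it, and a \emph{non-collider} otherwise. We say that $C$ \emph{separates $A$ from $i$} if every walk that starts in $A$ and ends with an arrowhead at $i$ contains either a non-collider in $C\cup\{i\}$ or a collider with no descendant in $C\cup\{i\}$. A node counts as its own descendant. This is $\mu$-separation given $C\cup\{i\}$ \cite{mmh}.

\begin{theorem}\label{t4}
Let $P$ be causal with $D(P\|Q)<\infty$, and let $G$ be any graph in which $C$ separates $A$ from $i$. Then
$$
I(A\to i\|C)\le d(G).
$$
In particular, for positive $P$, separation in the DIG implies $I(A\to i\|C)=0$.
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{p4}. $\square$

\section{Learning the Graph from Time Series}\label{sec:learn}

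Definition \eqref{di} uses whole path segments, whereas data are sampled, binned or rounded. The DIG of such a series usually has extra arrows, since an influence can cross several edges within one step. We show that the weights of these arrows vanish in the limit.

A \emph{recording scheme} consists of partitions $\pi_n$ and, for each $n$, node $i$ and point $t_k$ of $\pi_n$, a symbol $Y_{i,k}$ that is a Borel function of $X_i^{t_k}$. We suppress $n$ in the symbols and write $Y_S^k=(Y_{i,l})_{i\in S,\,l\le k}$. Let $\cG^n_S(t)$ be generated by the symbols of $S$ with $t_k\le t$. The scheme is \emph{exhaustive} if, for all $i$ and $t$, every event of $\sigma(X_i^t)$ is a limit in $P$-probability of events in $\cG_i^n(t)$.

For example, take $|\pi_n|\to0$. For point processes with intensities it suffices to record whether each bin is empty. For continuous real paths it suffices to record the values at the grid times, rounded to a precision that tends to zero.

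\begin{theorem}\label{t5}
Let $P$ be regular with $D(P\|Q)<\infty$. For every exhaustive recording scheme and all disjoint $A,C\subseteq-i$,
\begin{equation}\label{disc}
\mathcal T_n(A\to i\|C):=\sum_kI\big(Y_{i,k};Y_A^{k-1}\,\big|\,Y_{C\cup\{i\}}^{k-1}\big)\ \longrightarrow\ I(A\to i\|C).
\end{equation}
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{p5}. $\square$

\subsection{Estimation and Algorithm}

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Input:} independent runs of $X$, recorded at level $n$ with finite alphabets; a threshold $\sigma>0$.
\STATE For each $j\ne i$, evaluate $\mathcal T_n(j\to i\|[m]\setminus\{i,j\})$ at the empirical distribution of the runs.
\STATE \emph{Output:} the graph of those arrows $j\to i$ whose value exceeds $\sigma$.
\end{algorithmic}
\end{algorithm}

In the setting of Theorem \ref{t5}, let $P$ be positive, and let $\sigma$ be smaller than the directed information of every arrow of the DIG. For fixed $n$, the empirical values converge to those in \eqref{disc} by the law of large numbers. So for every sufficiently large $n$, Algorithm \ref{alg} almost surely returns $G^*$ once there are enough runs. We claim no rate of convergence.

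\section{Applications}\label{sec:ex}

\subsection{Hawkes Processes and Diffusions}

In the classical models, the factors $W_i$ are the familiar likelihood factors.

\begin{proposition}\label{prop}
\begin{enumerate}
\item Let $P$ be the law of a non-explosive multivariate counting process $N$ with no simultaneous events. Suppose that its predictable intensities $\lambda_i$ take values in $(0,\infty)$ and are integrable over $[0,T]$ on every path. Let each $Q_i$ be unit-rate Poisson. Then $P$ is positive and regular, and
$$
W_i=\exp\Big(\int_0^T\log\lambda_i\,dN_i-\int_0^T(\lambda_i-1)\,dt\Big).
$$
\item In particular, let $\lambda_i(t)=\phi_i\big(\nu_i+\sum_j\int_0^{t-}\gamma_{i,j}(t-s)\,dN_j(s)\big)$. Here $\phi_i:\mathbb R\to(0,\infty)$ is Lipschitz and strictly increasing, and the $\gamma_{i,j}$ are integrable real functions. Then, for $j\ne i$, the arrow $j\to i$ is absent from $G^*$ if and only if $\gamma_{i,j}=0$ a.e.\ on $[0,T]$. If the $\gamma_{i,j}$ are bounded, $G^*$ is the DIG.
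\item Let $P$ be the law of the weak solution of $dX_i=b_i(t,X)\,dt+d\beta_i$, with independent Brownian motions $\beta_i$. Suppose that $b_i$ is predictable and $|b_i(t,x)|\le c(1+\sup_{s\le t}|x(s)|)$. Let each $Q_i$ be Wiener measure. Then $W_i=\exp(\int b_i\,dX_i-\frac12\int b_i^2dt)$ and $G^*$ is the DIG. The arrow $j\to i$ is absent if and only if $b_i$ is $dt\otimes Q$-a.e.\ equal to a function of $(t,x_{-j})$.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof:} See Section \ref{p6}. $\square$

\medskip
For a linear Hawkes process with $\nu_i>0$ and $\gamma_{i,j}\ge0$, take $\phi_i$ equal to the identity on $[\nu_i,\infty)$. Part (b) then gives the equivalence studied in \cite{ekzs}.

\subsection{Hidden Processes and Selection}

In discrete time, a hidden common cause can reveal itself through instantaneous dependence. In the following continuous-time setting it never does.

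\begin{corollary}
Let each $Q_i$ be the law of a L\'evy process or of a fractional Brownian motion, and let $P\ll Q$. For every $O\subseteq[m]$ and every event $H$ with $P(H)>0$, the law of $X_O$ given $H$ has a generative model on the nodes of $O$ alone.
\end{corollary}
\noindent\textbf{Proof:} This law is dominated by $\bigotimes_{i\in O}Q_i$, so it is regular. Apply Theorem \ref{t1}. $\square$

\medskip
Thus the existence of structural equations with independent noises places no restriction on such data. Confounding and selection bias can be detected only through interventions or further assumptions, such as linearity of the intensities.

\section{Conclusion and Future Work}\label{sec:con}

For laws dominated by a product measure, we have characterized the existence of structural equations in continuous time. Under positivity and finite relative entropy, the structural, probabilistic and Granger definitions give the same graph. So the equivalence observed for Hawkes processes does not depend on their special form.

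Three problems remain open here. Assumption \ref{a1} excludes correlated Brownian noises and, in general, diffusion coefficients that depend on other nodes. Example \ref{ex:sing} shows that singular laws need a different criterion. Our construction also has a finite horizon, and we do not know whether a stationary law has a stationary generative model. Finally, Algorithm \ref{alg} uses independent runs, and a version for one long trajectory would require a theory of rates.

\section{Technical Proofs}\label{sec:proofs}

All spaces are standard Borel. Hence disintegrations and Lebesgue decompositions of kernels can be chosen jointly measurable \cite[Chapter 1]{kallenberg}, and every kernel can be sampled by a Borel function of a uniform variable. Given $\pi$, let $Q_{i,k}$ be the conditional law under $Q_i$ of $X_i^{t_k}$ given $X_i^{t_{k-1}}$. We choose it to be concentrated on extensions of the conditioning path.

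A $\pi$-mechanism $w$ is the product of its step densities $w_{t_k}/w_{t_{k-1}}$, which we set to $1$ where the denominator vanishes. The $k$th of these is a probability density with respect to $Q_{i,k}$, and it uses the inputs only up to $t_{k-1}$. Conversely, every product of such densities is a $\pi$-mechanism. Under a $\pi$-model $\prod_iw_i$, the $m$ paths are therefore extended independently at each step, and the density on $\cF_{t_k}$ is $\prod_iw_{i,t_k}$. The definitions and Fubini's theorem give three more facts.
\begin{itemize}[itemsep=1pt,leftmargin=3em]
\item[(M1)] The $\pi$-mechanisms with given inputs form a convex set that contains $1$.
\item[(M2)] A $\pi$-mechanism is a $\pi'$-mechanism for every refinement $\pi'$ of $\pi$. So any finitely many mechanisms share a partition.
\item[(M3)] Integrating out some of the inputs under $Q$ preserves lagged mechanisms.
\end{itemize}

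\subsection{Four Lemmas}

\begin{lemma}\label{loop}
Let $f_1,\dots,f_m$ be rules on $G$ with lags at least $|\pi|$. Let $X$ be their solution and $R$ its law.
\begin{enumerate}
\item Given $X^{t_{k-1}}$, the paths $X_i^{t_k}$ are independent, with laws $K_{i,k}(\cdot|X_{B(i)\cup\{i\}}^{t_{k-1}})$. Given $X$, the noises $\xi_i$ are independent, with laws $\mu_i(\cdot|X)$. The kernels $K_{i,k}$ and $\mu_i$ are determined by $f_i$ and $\pi$ alone.
\item Let $\hat w_i(\cdot,y)$ be the density of the $Q_i$-absolutely continuous part of the law of $f_i(y,\xi_i)$. Then the $Q$-absolutely continuous part of $R$ has density $\prod_i\hat w_i$. Moreover, $\hat w_i\le w_i$ for some $\pi$-mechanism $w_i$ with inputs $B(i)$.
\end{enumerate}
In particular, if each $f_i$ realizes a lagged mechanism, then the product of these mechanisms is the density of $R$.
\end{lemma}

\begin{proof}
(a) Let $\mu_{i,0}$ be uniform. Suppose that $\mu_{i,k-1}$ has been defined as a kernel from $x_{B(i)\cup\{i\}}^{t_{k-1}}$. Draw $u$ from it, and disintegrate the joint law of $f_i(x_{B(i)}^{t_{k-1}},u)^{t_k}$ and $u$ as
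$$
K_{i,k}\big(dx_i^{t_k}\,\big|\,x_{B(i)\cup\{i\}}^{t_{k-1}}\big)\ \mu_{i,k}\big(du\,\big|\,x_i^{t_k},x_{B(i)}^{t_{k-1}}\big).
$$
Assume inductively that, given $X^{t_{k-1}}$, the noises are independent with laws $\mu_{i,k-1}$. The lag gives $X_i^{t_k}=f_i(X_{B(i)}^{t_{k-1}},\xi_i)^{t_k}$. So the pairs $(X_i^{t_k},\xi_i)$ are conditionally independent, with the displayed laws. Conditioning further on $X^{t_k}$ completes the induction. Take $\mu_i=\mu_{i,\ell}$.

(b) Write $K_{i,k}$ as $h_{i,k}Q_{i,k}$ plus a singular part. The singular part is carried by a measurable set whose sections are $Q_{i,k}$-null, and such a set is $Q$-null. By (a), $R$ is the composition over $k$ of the kernels $\bigotimes_iK_{i,k}$. On expanding it, every term that contains a singular part is singular to $Q$. The remaining term has density $\prod_{i,k}h_{i,k}$. The same argument with the input frozen at $y$ gives $\hat w_i=\prod_kh_{i,k}$. Finally, take $w_i=\prod_k\big(h_{i,k}+1-\int h_{i,k}\,dQ_{i,k}\big)$.

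In the last statement the absolutely continuous part has mass one, so it is all of $R$.
\end{proof}

\begin{lemma}\label{hybrid}
If $p,q,r,r'$ are probability densities with $pq=rr'$, then $\|p-r\|\le2\|r-r'\|^{1/2}$.
\end{lemma}

\begin{proof}
Let $g=\sqrt{pq}=\sqrt{rr'}$. Then
$$
h^2:=2-2\int g=\int(\sqrt p-\sqrt q)^2=\int(\sqrt r-\sqrt{r'})^2\le\|r-r'\|.
$$
By Cauchy--Schwarz, $\|p-g\|=\int\sqrt p\,|\sqrt p-\sqrt q|\le h$. In the same way, $\|r-g\|\le h$.
\end{proof}

We will exchange factors between two nearby laws. Lemma \ref{hybrid} bounds the cost independently of the number of factors exchanged.

\begin{lemma}\label{approx}
Let $P$ be causal. Then the $L^1$ distance from $Z$ to the set of $\pi$-models on $G_c$ tends to zero as $|\pi|\to0$. Moreover, $Z$ is an $L^1$ limit of products of lagged mechanisms.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Simple functions on rectangles are dense in $L^1(Q)$. So there is a probability density
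$$
Z'=\sum_{l=1}^L\prod_ig_{l,i}(x_i)
$$
with bounded $g_{l,i}$, with $\inf Z'>0$, and with $\|Z-Z'\|\le\varepsilon$. Constants $c$ below depend on this representation of $Z'$ but not on $\pi$.

Let $r_k=Z_{t_k}/Z_{t_{k-1}}$, with $r_k=1$ where the denominator vanishes. Its $i$th marginal is $r_{i,k}=\E_Q[r_k|X^{t_{k-1}},X_i^{t_k}]$. Put $s_k=\prod_ir_{i,k}$. Define $r'_k$, $r'_{i,k}$ and $s'_k$ from $Z'$ in the same way. Each of $r_k,s_k,r_k',s_k'$ is a transition density for step $k$. Choosing one of them for each $k$ and multiplying therefore gives a probability density.

\emph{Step 1: one step of $Z'$.} Put $g^k_{l,i}=\E_Q[g_{l,i}|X_i^{t_k}]$, and let
$$
\Delta^k_{l,i}=g^k_{l,i}-g^{k-1}_{l,i},\qquad e_{i,k}=\sum_l|\Delta^k_{l,i}|,\qquad a_k=\sum_i\E_Q\,e_{i,k}^2 .
$$
Martingale increments are orthogonal, so $\sum_ka_k\le c$. The variables $e_{i,k}$ are bounded by $c$, and under $Q$ they are independent for different $i$. Since $Q$ is a product,
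$$
r'_k=\frac{\sum_l\prod_i(g^{k-1}_{l,i}+\Delta^k_{l,i})}{Z'_{t_{k-1}}},\qquad
r'_{i,k}=1+\frac{\sum_l\Delta^k_{l,i}\prod_{j\ne i}g^{k-1}_{l,j}}{Z'_{t_{k-1}}}.
$$
Both $r'_k$ and $s'_k$ equal $1+\sum_i(r'_{i,k}-1)$ plus terms that contain increments of at least two different nodes. Hence $|r'_k-s'_k|\le c\sum_{i<j}e_{i,k}e_{j,k}$. Also $s'_k\ge1/c$. Using $r\log(r/s)\le(r-s)+(r-s)^2/s$ and $\E_Q[r'_k-s'_k|\cF_{t_{k-1}}]=0$, we obtain
\begin{equation}\label{onestep}
\E_Q\Big[Z'_{t_{k-1}}r'_k\log\frac{r'_k}{s'_k}\Big]\le c\sum_{i<j}\E_Qe_{i,k}^2\;\E_Qe_{j,k}^2\le c\,a_k^2 .
\end{equation}

\emph{Step 2: two kinds of steps.} Fix $\eta>0$ and let $H=\{k:a_k>\eta\}$. Then $|H|\le c/\eta$. Define
$$
\rho'=\prod_{k\in H}r'_k\prod_{k\notin H}s'_k,\qquad \rho=\prod_{k\in H}s_k\prod_{k\notin H}r_k .
$$
By \eqref{onestep}, $D(Z'\|\rho')\le c\sum_{k\notin H}a_k^2\le c\eta$. Pinsker's inequality gives $\|Z'-\rho'\|\le c\sqrt\eta$.

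To pass from $Z$ to $\rho$, replace $r_k$ by $s_k$ for $k\in H$, one at a time, starting from the largest $k$. At each replacement the earlier steps still have law $P$, so the change in $L^1$ is $\kappa(t_{k-1},t_k)$. Thus $\|Z-\rho\|\le(c/\eta)\max_k\kappa(t_{k-1},t_k)$, which tends to zero with $|\pi|$.

\emph{Step 3: exchanging factors.} Let
$$
p=\prod_{k\in H}s_k\prod_{k\notin H}s'_k,\qquad q=\prod_{k\in H}r'_k\prod_{k\notin H}r_k .
$$
Then $p$ is a $\pi$-model on $G_c$, and $pq=\rho\rho'$. Lemma \ref{hybrid} gives $\|p-\rho\|\le2\|\rho-\rho'\|^{1/2}$. Therefore
$$
\limsup_{|\pi|\to0}\|p-Z\|\le2(\varepsilon+c\sqrt\eta)^{1/2}.
$$
Letting $\eta\to0$ and then $\varepsilon\to0$ proves the first claim.

\emph{Step 4: adding a lag.} A c\`adl\`ag process jumps with positive probability at no more than countably many times. Choose $\pi$ so that its interior points avoid these times under $Q$. In a $\pi$-model, replace the $k$th step density $h_{i,k}$ of node $i$ by
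$$
\E_Q\big[h_{i,k}\,\big|\,X_i^{t_k},X_{-i}^{t_{k-1}-1/n}\big].
$$
This is again a step density, and the product over $k$ is a mechanism with lag $1/n$. By the choice of $\pi$ and martingale convergence, the new step densities tend a.s.\ to $h_{i,k}$. By Scheff\'e's lemma, the new models tend to the original one in $L^1$.
\end{proof}

The last lemma turns approximation of the law into exact equations.

\begin{lemma}\label{glue}
If $Z$ is an $L^1$ limit of products of lagged mechanisms on $G$, then $P$ has a generative model on $G$.
\end{lemma}

\begin{proof}
Choose such products $\rho_n=\prod_iw_i^n\to Z$ with $\|\rho_n-\rho_{n+1}\|\le16^{-n}$. Split each $\xi_i$ into countably many independent uniform variables. We construct rules $f_i^n$ that realize $w_i^n$, each using finitely many of these variables. For $f_i^1$, sample $w_i^1$ step by step on a partition whose mesh is at most half its lag.

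\emph{Step 1: the next rule.} Suppose that the rules $f_i^n$ are given. Let $\delta$ be the smallest lag among all $f_i^n$, $w_i^n$ and $w_i^{n+1}$. Take $|\pi|\le\delta/2$ and $\varepsilon=2^{-n}$. Fix $i$, and write $v_k=w^n_{i,t_k}$ and $w_k=w^{n+1}_{i,t_k}$. We take these to be finite nonnegative Borel functions of $(x_i^{t_k},y^{t_k-\delta})$, where $y$ is the input, with $v_0=w_0=1$. Put
$$
a_k=(1-\varepsilon)\,v_k\,\mathbf 1\{(1-\varepsilon)v_l\le w_l\text{ for all }l\le k\},\qquad b_k=w_k-a_k\ge0 .
$$
On input $y$, the rule $f_i^{n+1}$ works as follows.
\begin{itemize}[itemsep=1pt]
\item It computes the proposal $x^*=f_i^n(y,\xi_i)$. With fresh noise it tosses one coin, which shows heads with probability $1-\varepsilon$.
\item Step $k$ is \emph{kept} if the coin shows heads and $(1-\varepsilon)v_l\le w_l$ at $(x^*,y)$ for all $l\le k$. In this case the output equals $x^*$ up to time $t_k$.
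\item If step $k$ is not kept, the output is extended from $t_{k-1}$ to $t_k$ with fresh noise, according to the law proportional to $b_kQ_{i,k}$. If this measure cannot be normalized, $Q_{i,k}$ is used.
\end{itemize}
The output up to $t_k$ uses only $y^{t_k-\delta}$, and $t_k-\delta\le t_{k-1}-\delta/2$. So $f_i^{n+1}$ is a rule with lag $\delta/2$ and the same inputs.

\emph{Step 2: it realizes $w_i^{n+1}$.} Fix $y$ outside a $Q$-null set. We show by induction that the output stopped at $t_k$ has $Q_i$-density $w_k$. This is clear for $k=0$. On the event that step $k$ is kept, the density is $a_k$, because $f_i^n$ realizes $w_i^n$. On the complementary event, the output stopped at $t_{k-1}$ therefore has density
$$
w_{k-1}-\int a_k\,dQ_{i,k}=\int b_k\,dQ_{i,k}.
$$
The extension turns this into $b_k$. The total density is $a_k+b_k=w_k$.

\emph{Step 3: the solutions stabilize.} By Lemma \ref{loop}, $X^{[n]}$ has density $\rho_n$. On the input $X^{[n]}_{B(i)}$, the proposal of node $i$ is $X_i^{[n]}$. If every node keeps every step on this input, then $X^{[n]}$ also solves the next system, and uniqueness gives $X^{[n+1]}=X^{[n]}$.

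Let $E_i$ be the set of paths at which $w_k<(1-\varepsilon)v_k$ for some $k$. Compare $\rho_n$ with the density $\tilde\rho=w_i^{n+1}\prod_{j\ne i}w_j^n$. The event that the first violation occurs at $k$ lies in $\cF_{t_k}$. On that event, the $\cF_{t_k}$-density of $\tilde\rho$ is at most $1-\varepsilon$ times that of $\rho_n$. Summing over $k$ gives $\tilde\rho(E_i)\le(1-\varepsilon)\rho_n(E_i)$. Now apply Lemma \ref{hybrid} with $p=\tilde\rho$, $q=w_i^n\prod_{j\ne i}w_j^{n+1}$, $r=\rho_n$ and $r'=\rho_{n+1}$. We get
$$
\varepsilon\,\rho_n(E_i)\le\|\tilde\rho-\rho_n\|\le2\cdot4^{-n}.
$$
Consequently
$$
\Pr\big(X^{[n+1]}\ne X^{[n]}\big)\le\sum_i\big(\varepsilon+\rho_n(E_i)\big)\le3m\,2^{-n}.
$$
By the Borel--Cantelli lemma, $X^{[n]}$ is a.s.\ eventually constant. Its eventual value solves \eqref{sem} and has density $\lim\rho_n=Z$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

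If $P$ is causal, Lemmas \ref{approx} and \ref{glue} give a generative model on $G_c$.

Conversely, take a generative model, and let $R_n$ be the law of $X^{[n]}$. Since $X^{[n]}=X$ eventually, $\|R_n-P\|\to0$. Let $t-s$ be at most the smallest lag at level $n$. Apply Lemma \ref{loop}(a) to a partition with consecutive points $s$ and $t$. It shows that the transition kernel $K$ of $R_n$ from $s$ to $t$ is a product. With superscripts denoting the laws of stopped paths,
$$
\E\|P_{X^t|X^s}-K\|=\|P^t-P^sK\|\le\|P^t-R_n^t\|+\|R_n^sK-P^sK\|\le2\|P-R_n\|.
$$
By \eqref{kappa}, $\limsup_{h\to0}\sup_{t-s\le h}\kappa(s,t)\le2(m+1)\|P-R_n\|$. Let $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{p2}

By positivity, convergence in probability means the same under $P$ and under $Q$.

(a) Let $\rho=\prod_iw_i$ and $\rho'=\prod_iw'_i$ be grid models. By (M2), exchanging their $i$th factors gives two probability densities. Lemma \ref{hybrid} then yields
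$$
\int_{\{\rho>0\}}\rho\,|w'_i/w_i-1|\,dQ\le2\|\rho-\rho'\|^{1/2}.
$$
Hence, for $\eta>0$,
$$
P\big(\rho=0\text{ or }|w'_i/w_i-1|>\eta\big)\le\|\rho-Z\|+2\eta^{-1}\|\rho-\rho'\|^{1/2}.
$$
So along any sequence of grid models converging to $Z$, $\log w_i^n$ is finite with probability tending to one and is Cauchy in probability. Call its limit $\log W_i$. Such sequences exist by Lemma \ref{approx}. Interleaving two of them shows that the limit does not depend on the sequence. Passing to the limit in the product gives $\prod_iW_i=Z$.

(b) Let $G\supseteq G^*$. For each $j\notin B(i)\cup\{i\}$, integrating out $x_j$ leaves $W_i$ unchanged. Doing this for one $j$ after another shows that $W_i$ is a.s.\ a function of $x_{B(i)\cup\{i\}}$. Take products of lagged mechanisms $\prod_iw_i^n\to Z$ from Lemma \ref{approx}. Along a subsequence, $w_i^n\to W_i$ a.s. By (M3),
$$
\bar w_i^n:=\E_Q\big[w_i^n\,\big|\,X_{B(i)\cup\{i\}}\big]
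$$
is a lagged mechanism with inputs $B(i)$. The conditional Fatou lemma gives $\liminf_n\bar w_i^n\ge W_i$. By dominated convergence,
\begin{equation}\label{onG}
\Big\|Z-\prod_i\bar w_i^n\Big\|=2\int\Big(Z-\prod_i\bar w_i^n\Big)^+dQ\longrightarrow0 .
\end{equation}
Lemma \ref{glue} now gives a generative model on $G$.

Conversely, take a generative model on $G$, and let $R_n$ be the law of $X^{[n]}$. Let $\hat w_i^n\le w_i^n$ be given by Lemma \ref{loop}(b). Since $P\ll Q$,
$$
\|P-R_n\|=\Big\|Z-\prod_i\hat w_i^n\Big\|+\Big(1-\int\prod_i\hat w_i^n\,dQ\Big)\ge\Big\|Z-\prod_iw_i^n\Big\|.
$$
The left side tends to zero, so $w_i^n\to W_i$ by (a). Thus $W_i$ is a.s.\ a function of $x_{B(i)\cup\{i\}}$, and $G\supseteq G^*$. Both products tend to $Z>0$ and $\hat w_i^n\le w_i^n$, so we also have
\begin{equation}\label{hatw}
\hat w_i^n\to W_i\quad\text{in probability}.
\end{equation}

(c) Let $R_n^{\mathrm{do}}$ be the law of the solution of the system that uses $f_i^n$ for $i\notin J$ and the new rules for $j\in J$. By Lemma \ref{loop}(b), its absolutely continuous part has density $\zeta_n=\prod_{j\in J}v_j\prod_{i\notin J}\hat w_i^n$. By \eqref{hatw}, $\zeta_n\to Z^{\mathrm{do}}$ in probability. Since $Z^{\mathrm{do}}$ has mass one,
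\begin{equation}\label{doconv}
\|R_n^{\mathrm{do}}-Z^{\mathrm{do}}\|\le2\int(Z^{\mathrm{do}}-\zeta_n)^+\,dQ\longrightarrow0 .
\end{equation}
It remains to show that the modified solutions stabilize. At level $n$, apply Lemma \ref{loop}(a) to both systems with one sufficiently fine partition. For $i\notin J$, the kernel $\mu_i^n$ is then the same in both. Put
$$
\alpha_i^n(x)=\mu_i^n\big(\{u:f_i^l(x_{B(i)},u)=x_i\text{ for all }l\ge n\}\,\big|\,x\big).
$$
In the original model, the probability that the solutions are constant from level $n$ on is $\int\prod_i\alpha_i^n\,dR_n$, and this tends to one. Since $\|R_n-P\|\to0$, each $\alpha_i^n$ tends to one in $P$-probability, and hence in $Q$-probability. In the modified model, the corresponding probability is $\int\prod_{i\notin J}\alpha_i^n\,dR_n^{\mathrm{do}}$. By \eqref{doconv} it also tends to one. So the modified system a.s.\ has a solution, necessarily unique, and its density is $Z^{\mathrm{do}}$. \qed

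\subsection{Proof of Theorem \ref{t3}}\label{p3}

For random elements $Y,U,V$ and a kernel $K$ that depends only on $V$, the chain rule gives
\begin{equation}\label{chain}
\E D(P_{Y|U,V}\|K)=I(Y;U|V)+\E D(P_{Y|V}\|K).
\end{equation}
For $S\subseteq-i$ define
$$
L_\pi(i,S):=\sum_k\E D\Big(P_{X_i^{t_k}|X_{S\cup\{i\}}^{t_{k-1}}}\,\Big\|\,Q_{i,k}\Big).
$$
By \eqref{chain}, data processing and the chain rule over $k$, we have $L_\pi(i,S)\le L_\pi(i,-i)\le D(P\|Q)$. Also $L_\pi(i,\emptyset)=D(P_i\|Q_i)$, and
\begin{equation}\label{diff}
I_\pi(A\to i\|C)=L_\pi(i,A\cup C)-L_\pi(i,C).
\end{equation}
Let $w$ be a $\pi$-mechanism with inputs $S$ and step densities $h_k$. Then
$$
L_\pi(i,S)-\E\log w=\sum_k\E D\Big(P_{X_i^{t_k}|X_{S\cup\{i\}}^{t_{k-1}}}\,\Big\|\,h_kQ_{i,k}\Big)\ge0,
$$
with equality for the true conditional densities. Thus $L_\pi(i,S)=\max_w\E\log w$. By (M2), it increases under refinement to a finite limit $L(i,S)$. By \eqref{diff}, the limits in \eqref{di} exist and are finite.

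It also follows that the minimum of $D(P\|\rho)$ over $\pi$-models on $G$ is
\begin{equation}\label{dpi}
d_\pi(G):=D(P\|Q)-\sum_iL_\pi(i,B(i)).
\end{equation}
We claim that
\begin{equation}\label{tvkl}
\text{if $\pi_n$-models $\rho_n$ on $G$ converge to $Z$ in $L^1$, then }d_{\pi_n}(G)\to0 .
\end{equation}
Write $\rho_n=\prod_iw_i^n$ and fix $\varepsilon\in(0,1)$. By (M1), $\rho_n^\varepsilon=\prod_i((1-\varepsilon)w_i^n+\varepsilon)$ is a $\pi_n$-model on $G$. It is at least $\varepsilon^m$ and at least $(1-\varepsilon)^m\rho_n$. The first bound permits the use of Fatou's lemma, and the second then gives
$$
\liminf_n\E\log\rho_n^\varepsilon\ge\E\log Z+m\log(1-\varepsilon).
$$
So $\limsup_nd_{\pi_n}(G)\le-m\log(1-\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{tvkl}.

Now let $P$ be causal.

(a) Lemma \ref{approx} and \eqref{tvkl} show that $d_\pi(G_c)\to0$ as $|\pi|\to0$. In particular, $D(P\|Q)=\sum_iL(i,-i)$. Subtract $\sum_iD(P_i\|Q_i)$, and use \eqref{diff} together with $D(P\|Q)=D(P\|\bigotimes_iP_i)+\sum_iD(P_i\|Q_i)$. This gives both equalities.

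(b) By \eqref{dpi} and the proof of (a), $\inf_\pi d_\pi(G)=\sum_i\big(L(i,-i)-L(i,B(i))\big)=d(G)$.

(c) If $G\supseteq G^*$, then \eqref{onG} and \eqref{tvkl} give $d(G)=0$. Conversely, let $d(G)=0$. By (b) and Pinsker's inequality, some grid models on $G$ converge to $Z$ in $L^1$. Theorem \ref{t2}(a) then gives $G\supseteq G^*$. Now let $G$ be the complete graph with only $j\to i$ removed. Then $d(G)=I(j\to i\|[m]\setminus\{i,j\})$, and this vanishes exactly when $j\to i$ is absent from $G^*$. \qed

\medskip
We also justify the remark after \eqref{di}. Take $A=\{j\}$ and $C=[m]\setminus\{i,j\}$. Replacing $X_j^{t_{k-1}}$ by $X_j^{t_k}$ adds $\sum_kI(X_i^{t_k};X_j^{t_k}|X^{t_{k-1}})$ to the sum. This is at most
$$
\sum_k\E D\Big(P_{X^{t_k}|X^{t_{k-1}}}\,\Big\|\bigotimes_lP_{X_l^{t_k}|X^{t_{k-1}}}\Big)=d_\pi(G_c),
$$
which tends to zero.

\subsection{Proof of Theorem \ref{t4}}\label{p4}

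Fix $\pi$, and let $R$ be a $\pi$-model on $G$ with $D(P\|R)=d_\pi(G)<\infty$. Under $R$, the variables $X_j^{t_l}$ form a Bayesian network. The parents of $(j,l)$ are the vertices $(j',l-1)$ with $j'\in B(j)\cup\{j\}$.

Fix $k$. Restrict the network to the ancestral set formed by $(i,k)$ and the layers $l<k$. Suppose that a path from $A\times\{l<k\}$ to $(i,k)$ is active given $(C\cup\{i\})\times\{l<k\}$. It ends with an arrowhead, since $(i,k)$ has no children in this set. Forgetting the time indices gives a walk in $G$ with loops added. The non-colliders of this walk lie outside $C\cup\{i\}$, and each collider has a descendant in $C\cup\{i\}$. This contradicts separation, so there is no active path.

In a Bayesian network, $d$-separation implies conditional independence \cite{ldll}. Hence, with $S=A\cup C\cup\{i\}$, the conditional law under $R$ of $X_i^{t_k}$ given $X_S^{t_{k-1}}$ is a kernel $K_k$ that depends only on $X_{C\cup\{i\}}^{t_{k-1}}$. Data processing, the chain rule and \eqref{chain} give
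$$
d_\pi(G)\ge D(P_{X_S}\|R_{X_S})\ge\sum_k\E D\Big(P_{X_i^{t_k}|X_S^{t_{k-1}}}\,\Big\|\,K_k\Big)\ge I_\pi(A\to i\|C).
$$
Pass to the limit along refinements and use Theorem \ref{t3}(b). The last statement follows from Theorem \ref{t3}(c). \qed

\subsection{Proof of Theorem \ref{t5}}\label{p5}

By the chain rule, $\mathcal T_n(A\to i\|C)=\mathcal T_n(A\cup C\to i)-\mathcal T_n(C\to i)$. By \eqref{diff}, the same identity holds for $I$. So it suffices to prove convergence when $C=\emptyset$.

Regard $(X_A,X_i)$ as a network with two nodes. Its relative entropy is finite. Its density up to time $t$ is $\E_Q[Z_t|X_{A\cup\{i\}}]$, so it is regular. The discrete conservation law \cite{massey}, data processing and Theorem \ref{t3}(a) give
\begin{equation}\label{upper}
\mathcal T_n(A\to i)+\mathcal T_n(i\to A)\le I(X_A;X_i)=I(A\to i)+I(i\to A).
\end{equation}
It is therefore enough to show that the lower limit of each term on the left is at least the corresponding term on the right. We treat $A\to i$; the other direction is the same.

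Fix a partition $\tau=(s_l)$, and group the steps $k$ of $\pi_n$ by the condition $s_{l-1}<t_k\le s_l$. Within the $l$th group, $\sigma(Y_A^{k-1})$ contains $\cG_A^n(s_{l-1})$. The chain rule within each group gives
$$
\mathcal T_n(A\to i)\ge\sum_l\Big[I\big(\cG_i^n(s_l);\cG_A^n(s_{l-1})\big)-I\big(\cG_i^n(s_{l-1});\cG_A^n(s_{l-1})\big)\Big].
$$
For fixed $s$ and $s'$, we have $I(\cG_i^n(s);\cG_A^n(s'))\to I(X_i^s;X_A^{s'})$. The upper bound is data processing. For the lower bound, mutual information is a supremum over pairs of finite measurable partitions, and for each pair it is continuous in the cell probabilities. By exhaustiveness, the cells can be approximated by recorded events. For $X_A$, first approximate them by finite unions of rectangles.

Hence $\liminf_n\mathcal T_n(A\to i)\ge I_\tau(A\to i)$. Taking the limit along refinements of $\tau$ and using \eqref{upper} completes the proof. \qed

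\subsection{Proof of Proposition \ref{prop}}\label{p6}

(a) Denote the displayed exponential by $V_i(\lambda_i)$. The likelihood formula for point processes \cite{jacod} gives $Z=\prod_iV_i(\lambda_i)>0$. Regularity holds because the reference is Poisson.

Call an intensity elementary if it is bounded, bounded away from zero, and equal on each interval $(t_{k-1},t_k]$ of some partition to an $\cF_{t_{k-1}}$-measurable variable. For such an intensity, $V_i$ is a $\pi$-mechanism. By truncation and the density of predictable step processes, there are elementary $\lambda_i^n$ with $\int_0^T|\lambda_i^n-\lambda_i|\,dt\to0$ in $Q$-probability. Since $N_i$ has unit intensity under $Q$,
$$
\E_Q\int_0^T\big(1\wedge|\log\lambda_i^n-\log\lambda_i|\big)\,dN_i=\E_Q\int_0^T\big(1\wedge|\log\lambda_i^n-\log\lambda_i|\big)\,dt\longrightarrow0 .
$$
So $V_i(\lambda_i^n)\to V_i(\lambda_i)$ in probability. By Scheff\'e's lemma, the products converge to $Z$ in $L^1$. Theorem \ref{t2}(a) gives $W_i=V_i(\lambda_i)$.

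(b) The process does not explode \cite{dfh}, so (a) applies. If $\gamma_{i,j}=0$ a.e., then $W_i$ is a.s.\ a function of $x_{-j}$.

Conversely, suppose that $W_i$ is such a function. The event that all nodes other than $j$ have no events has positive probability, and $W_i$ is a.s.\ constant on it. On this event, compare the case where $N_j$ has no event with the case where it has a single event at time $s$. We obtain
$$
\int_0^{T-s}\big[\phi_i(\nu_i+\gamma_{i,j}(u))-\phi_i(\nu_i)\big]\,du=0
$$
for almost every $s$, and so for all $s$ by continuity. The integrand vanishes a.e. Since $\phi_i$ is injective, $\gamma_{i,j}=0$ a.e.

For bounded exciting functions, $\lambda_i(t)\le c(1+\sum_jN_j(t-))$. The total count is then dominated by a linear birth process and has all moments. So
$$
D(P\|Q)=\sum_i\E\int_0^T(\lambda_i\log\lambda_i-\lambda_i+1)\,dt<\infty,
$$
and Theorem \ref{t3}(c) applies.

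(c) Let $V_i$ be the stated exponential. Under the linear growth condition, Girsanov's theorem gives $Z=\prod_iV_i>0$ and $D(P\|Q)=\frac12\sum_i\E\int b_i^2dt<\infty$. Moreover, each $V_i$ is the terminal value of its exponential martingale $V_{i,t}$ \cite[Sections 3.5 and 5.3]{ks}.

Choose bounded predictable step processes $b_i^n$ with $\int(b_i^n-b_i)^2dt\to0$ in $Q$-probability. Their exponentials are $\pi$-mechanisms for suitable partitions and converge to $V_i$ in probability. As in (a), $W_i=V_i$. Theorem \ref{t3}(c) shows that $G^*$ is the DIG.

If $b_i$ is free of $x_j$, then so is $W_i$. Conversely, if $W_i$ is free of $x_j$, then so is $V_{i,t}=\E_Q[W_i|\cF_t]$. The same then holds for the covariation $\langle\log V_i,X_i\rangle_t=\int_0^tb_i\,ds$, and hence for $b_i$, up to a $dt\otimes Q$-null set. \qed

\end{document}
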